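\documentclass[11pt]{article}

\usepackage{times}
\usepackage{fullpage}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[breaklinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\prank}{\mathrm{rank}_{\mathrm{psd}}}
\newcommand{\rprank}{\mathrm{rank}^{\R}_{\mathrm{psd}}}
\newcommand{\aprank}{\mathrm{rank}^{\infty}_{\mathrm{psd}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}

\begin{document}

\title{Maximal PSD-rank and the PSD-rank of noisy bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
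We prove exact results about the positive semidefinite rank (PSD-rank) of tensor products. First we characterize the nonnegative matrices whose PSD-rank equals their number of rows. Over the reals and over the complex numbers, these are the matrices for which a certain spectral radius is less than~2. This spectral radius is multiplicative, so we also learn exactly which tensor products have maximal PSD-rank. Second, we determine how many qubits are needed to simulate $n$ uses of the binary symmetric channel exactly, with no shared randomness or entanglement, for an interval and an infinite sequence of noise levels~$\delta$. The answer is $\lceil n/2\rceil$ if $1-1/\sqrt2\le\delta<1/2$, and $n-\lfloor n/m\rfloor$ if $(1-\delta)^m=1/2$ for an integer $m\geq2$. Classically, $n$ bits are needed. We also find the optimal rate when the noise levels are drawn from any nonincreasing density. For the remaining constant noise levels, our upper and lower bounds on the rate differ by $O(\delta^2)$.
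\end{abstract}

\section{Introduction}

\subsection{Background}

The \emph{PSD-rank} $\prank(A)$ of a nonnegative matrix $A$ is the least $r$ for which we can write $A(i,j)=\Tr(E_iF_j)$ with $r$-by-$r$ positive semidefinite matrices $E_i$ and $F_j$. It measures the size of semidefinite formulations of polytopes~\cite{GPT13,FMP+12}. It also measures the quantum resources needed to generate a correlation or to simulate a classical channel~\cite{JSWZ13,LWW17}. Strong lower bounds are now known for slack matrices from combinatorial optimization~\cite{LRS15}. Exact values remain rare, and computing them is complete for the existential theory of the reals~\cite{Shi17}.

A basic question about any such quantity is how it grows when many independent instances are handled together. For the nonnegative rank this was studied in~\cite{BJLP17,CLT23}. For the PSD-rank it was raised by Lee, Wei and de Wolf~\cite{LWW17}. They gave a sufficient condition for the PSD-rank to be smaller than the number of rows, and applied it to the tensor square of
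\[
N_a=\begin{bmatrix}1&a\\a&1\end{bmatrix}.
\]
This showed that $\prank(N_a\otimes N_a)\le 3$ for $\sqrt2-1\le a<1$, so PSD-rank is not multiplicative. Their work leaves two questions. Exactly when can a quantum factorization save a dimension? And how much can be saved on many copies?

The second question is already interesting for $N_a$. Up to a scalar, $N_a^{\otimes n}$ is the noise operator on $\{0,1\}^n$, which flips each bit independently with probability $\delta=a/(1+a)$. Its rank is $2^n$, so an exact classical simulation has to send $n$ bits, however strong the noise is. With free shared randomness the cost drops to $\log_2(2-2\delta)$ bits per use, and even non-signalling correlations do not reduce it further~\cite{CLMW11}. The PSD-rank tells us what qubits can do with no shared resource. The lower bounds in~\cite{GPT13,LWW17} give
\begin{equation}\label{eq:intro}
\lim_{n\to\infty}\prank(N_a^{\otimes n})^{1/n}\ \ge\ \max\Big\{\sqrt2,\ \frac{2}{1+a}\Big\},
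\end{equation}
whereas the example above gives the upper bound $\sqrt3$ for $a\geq\sqrt2-1$. We know of no $a\in(0,1)$ for which the value of the limit appears in the literature.

\subsection{Our results}

We answer the first question completely. To each nonnegative matrix $A$ with $m$ nonzero rows we attach a number $\mu(A)\ge1$, the spectral radius of a matrix formed from the square roots of its entries. We prove that
\[
\prank(A)=m\iff\mu(A)<2,\qquad\text{and}\qquad \mu(A\otimes B)=\mu(A)\mu(B)
\]
(Theorem~\ref{thm:max} and Lemma~\ref{lem:mult}). The same criterion holds for real factorizations. In other words, the sufficient condition of~\cite{LWW17} becomes necessary once the rows may be rescaled, and maximality of the PSD-rank is decided by a system of linear inequalities. It follows that all tensor powers of $A$ have maximal PSD-rank if and only if $A$ contains a nonsingular triangular $m$-by-$m$ submatrix.

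The closest earlier work is on factorizations by complex matrices of \emph{rank one}. For those, the criterion is a theorem of Camion and Hoffman~\cite{CH66}. Goucha and Gouveia~\cite{GG21} extended it to rectangular matrices and derived upper bounds on the complex PSD-rank from it. Our contribution is the matching lower bound for factors of arbitrary rank, together with the real case. The case $m=3$ belongs to the well-studied theory of PSD-rank two~\cite{FGP+15,KMO26}.

For the second question, we show that~\eqref{eq:intro} is an \emph{equality} for all $a\in[\sqrt2-1,1)$, and for $a=2^{1/m}-1$ with $m=2,3,\ldots$. In these cases we find the exact number of qubits for every~$n$ (Theorem~\ref{thm:bsc}). So the cost reaches its minimum of half a qubit per bit precisely at $\delta=1-1/\sqrt2$. At infinitely many lower noise levels, unassisted qubits are exactly as good as bits assisted by arbitrary non-signalling correlations. The latter is also true when the noise varies from bit to bit according to any nonincreasing density (Theorem~\ref{thm:varying}). Since every nonnegative matrix of rank two behaves like some $N_a$, the results apply to all channels with a binary input or a binary output.

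These upper bounds come from a single fact: \emph{if a group of bits is hit by at least one flip with probability at least $1/2$, then it can be simulated with one qubit fewer}. To prove it we put phases on the entrywise square root of the noise operator so that only two eigenvalues remain. The recursion is modelled on Huang's signing of the hypercube~\cite{Hua19}, which is its limit for vanishing noise.

We have not determined the limit in~\eqref{eq:intro} for every $a$. For the values not listed above we show that it exceeds the right-hand side by a factor that is less than $2^{1/6}$, and is $1+O(a^2)$ for small~$a$. Whether equality holds there is left open.

\section{Preliminaries}

We write $[n]=\{1,\ldots,n\}$, and take logarithms to base~2. Inequalities between vectors are meant entrywise, $\circ$ is the entrywise product, and $\rho(K)$ is the spectral radius of $K$. We need the following part of Perron--Frobenius theory.

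\begin{fact}[{\cite[Chapter~8]{HJ13}}]\label{ft:pf}
Let $K$ be a nonnegative square matrix. Then $\rho(K)$ is an eigenvalue of~$K$. If $Kw\ge tw$ for some nonzero $w\ge0$, then $\rho(K)\ge t$. If $Kw\le tw$ for some $w>0$, then $\rho(K)\le t$.
\end{fact}

We also use the condition for closing a polygon with given side lengths.

\begin{fact}[\cite{CH66,LWW17}]\label{ft:polygon}
If $v_1,\ldots,v_m\ge0$ and $2v_i\le\sum_kv_k$ for all $i$, then there are complex numbers $z_k$ of modulus one with $\sum_kz_kv_k=0$.
\end{fact}

\subsection{PSD-rank}

The factors in the definition of $\prank(A)$ are complex Hermitian. Restricting them to be real gives $\rprank(A)$. For a matrix with $m$ rows we have $\prank(A)\le\rprank(A)\le m$. Both quantities are invariant under transposition. Neither increases when $A$ is multiplied on either side by a nonnegative matrix, because nonnegative combinations of PSD matrices are PSD.

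Tensoring factorizations shows that $\prank(A\otimes B)\le\prank(A)\prank(B)$. By Fekete's lemma we can therefore define the \emph{asymptotic PSD-rank}
\[
\aprank(A)=\lim_{n\to\infty}\prank(A^{\otimes n})^{1/n}=\inf_n\prank(A^{\otimes n})^{1/n}.
\]

We will use one known upper bound and three known lower bounds.

\begin{fact}[\cite{Zha12}]\label{ft:root}
If $M$ is a complex matrix with $M\circ\overline M=A$, then $\prank(A)\le\rank(M)$.
\end{fact}

\begin{fact}[\cite{GPT13,LWW17}]\label{ft:rank}
$\prank(A)\ge\sqrt{\rank(A)}$.
\end{fact}

\begin{fact}[the bound $B_4$ of \cite{LWW17}]\label{ft:B4}
If each column of the nonnegative matrix $P$ sums to one, then $\prank(P)\ge\sum_i\max_jP(i,j)$.
\end{fact}

\begin{fact}[\cite{LWW17}]\label{ft:block}
If $A=\left[\begin{smallmatrix}B&C\\D&0\end{smallmatrix}\right]$ is nonnegative, then $\prank(A)\ge\prank(C)+\prank(D)$.
\end{fact}

\subsection{Simulating a channel}

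A \emph{channel} is a nonnegative matrix $P$ whose columns sum to one. In an \emph{exact simulation} of $P$, Alice receives $j$ and sends a quantum state to Bob. He measures it and must obtain outcome $i$ with probability exactly $P(i,j)$. The players share nothing in advance. This can be done with $r$-dimensional states if and only if $r\ge\prank(P)$~\cite{LWW17}. Hence the least number of qubits is
\[
Q(P)=\lceil\log\prank(P)\rceil.
\]
The \emph{binary symmetric channel} with noise $\delta\in[0,1/2)$ is
\[
P_\delta=\begin{bmatrix}1-\delta&\delta\\\delta&1-\delta\end{bmatrix}=\frac{N_a}{1+a},\qquad\text{where } 1+a=\frac1{1-\delta}.
\]

\section{Matrices of maximal PSD-rank}

Throughout this section $A$ is a nonnegative $m$-by-$n$ matrix with no zero row. (With a zero row, the PSD-rank is trivially less than $m$.) We define $\mu(A)$, show that it decides whether $\prank(A)=m$, and then apply this to tensor products.

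\subsection{A multiplicative parameter}

\begin{definition}
A \emph{selector} for $A$ is a map $\sigma:[m]\to[n]$ with $A(i,\sigma(i))>0$ for all $i$. For a selector $\sigma$, let $K_\sigma$ be the $m$-by-$m$ matrix
\[
K_\sigma(i,k)=\sqrt{\frac{A(k,\sigma(i))}{A(i,\sigma(i))}}.
\]
Define $\mu(A)=\min_\sigma\rho(K_\sigma)$.
\end{definition}

Selectors certify upper bounds on $\mu$. The next lemma shows that weightings of the rows certify matching lower bounds.

\begin{lemma}\label{lem:minimax}
$\mu(A)$ is the largest $t$ for which there is a nonzero $w\in\R^m$, $w\geq0$, with
\begin{equation}\label{eq:weights}
t\,w_i\sqrt{A(i,j)}\ \le\ \sum_{k=1}^m w_k\sqrt{A(k,j)}\qquad\text{for all } i\in[m],\ j\in[n].
\end{equation}
\end{lemma}

\begin{proof}
If~\eqref{eq:weights} holds, then $K_\sigma w\ge tw$ for every selector $\sigma$. So $t\le\mu(A)$ by Fact~\ref{ft:pf}.

It remains to find $w$ for $t=\mu(A)$. On the simplex of probability vectors in $\R^m$, define the continuous map
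\[
\Phi(w)_i=\min_{j:\,A(i,j)>0}\ \sum_k w_k\sqrt{\frac{A(k,j)}{A(i,j)}}.
\]
Then~\eqref{eq:weights} says that $\Phi(w)\ge tw$. Let $\eps>0$ and let $\mathbf 1$ be the all-one vector. Apply Brouwer's fixed point theorem to the map that sends $w$ to $\Phi(w)+\eps\mathbf 1$, normalized to have sum one. This gives a probability vector $w_\eps>0$ and a number $t_\eps$ such that
\[
\Phi(w_\eps)+\eps\mathbf 1=t_\eps w_\eps.
\]
Let $\sigma$ select the columns that attain the minima in $\Phi(w_\eps)$. Then $K_\sigma w_\eps\le t_\eps w_\eps$, so $t_\eps\ge\rho(K_\sigma)\ge\mu(A)$ by Fact~\ref{ft:pf}. Thus $\Phi(w_\eps)+\eps\mathbf 1\ge\mu(A)w_\eps$. Any limit point $w$ of $w_\eps$ as $\eps\to0$ satisfies $\Phi(w)\ge\mu(A)w$.
\end{proof}

\begin{lemma}\label{lem:mult}
If $A$ and $B$ are nonnegative matrices with no zero row, then $\mu(A\otimes B)=\mu(A)\mu(B)$.
\end{lemma}

\begin{proof}
If $\sigma$ and $\tau$ are selectors for $A$ and $B$, then $\sigma\times\tau$ is a selector for $A\otimes B$, with matrix $K_\sigma\otimes K_\tau$. This gives ``$\le$''. If $w$ and $w'$ are optimal in Lemma~\ref{lem:minimax} for $A$ and $B$, then $w\otimes w'$ satisfies~\eqref{eq:weights} for $A\otimes B$ with $t=\mu(A)\mu(B)$. This gives ``$\ge$''.
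\end{proof}

\subsection{The characterization}

The lower bound must deal with factors of any rank. The following lemma lets us replace a column factor by a single vector, while keeping the only inequality that we need.

\begin{lemma}\label{lem:pure}
Let $E_1,\ldots,E_m$ and $F$ be $r$-by-$r$ PSD matrices, and suppose that for some $i$,
\[
\sqrt{\Tr(E_iF)}>\sum_{k\ne i}\sqrt{\Tr(E_kF)}.
\]
Then there is a $u\in\Cx^r$ with $\sqrt{u^*E_iu}>\sum_{k\ne i}\sqrt{u^*E_ku}$.
\end{lemma}

\begin{proof}
For $k\ne i$ choose $s_k>\sqrt{\Tr(E_kF)}$, in such a way that $s=\sum_{k\ne i}s_k$ is still less than $\sqrt{\Tr(E_iF)}$. Consider the Hermitian matrix
\[
H=E_i-s\sum_{k\ne i}\frac{E_k}{s_k}.
\]
We have $\Tr(HF)\ge\Tr(E_iF)-s^2>0$. Since $F$ is PSD, there is a vector $u$ with $u^*Hu>0$. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_{k\ne i}\sqrt{u^*E_ku}\Big)^2\le s\sum_{k\ne i}\frac{u^*E_ku}{s_k}<u^*E_iu.\qedhere
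\]
\end{proof}

\begin{theorem}\label{thm:max}
The following are equivalent:
\begin{enumerate}
\item $\prank(A)=m$;
\item $\rprank(A)=m$;
\item every complex matrix $M$ with $M\circ\overline M=A$ has rank $m$;
\item $\mu(A)<2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement 1 implies statement 2 trivially, and it implies statement 3 by Fact~\ref{ft:root}.

Next we show that statements 2 and 3 both fail if $\mu(A)\ge2$. By Lemma~\ref{lem:minimax}, some nonzero $w\ge0$ satisfies~\eqref{eq:weights} with $t=2$. Applying Fact~\ref{ft:polygon} to each column gives a matrix $M$ with $M\circ\overline M=A$ and $w^TM=0$. So statement 3 fails. Since $w$ is real, there is a real $m$-by-$(m-1)$ matrix $V$ whose columns span $w^\perp\subseteq\Cx^m$. Write the $j$th column of $M$ as $Vy_j$ with $y_j\in\Cx^{m-1}$, and let $v_i^T$ be the $i$th row of $V$. Then
\[
A(i,j)=|v_i^Ty_j|^2=\Tr\big(v_iv_i^T\cdot\mathrm{Re}(y_jy_j^*)\big).
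\]
The entrywise real part of a PSD matrix is PSD, so this is a real factorization of size $m-1$. Hence statement 2 fails too.

Finally we show that statement 4 implies statement 1. Let $\sigma$ be a selector with $\rho(K_\sigma)<2$. The vector $w=\sum_{\ell\ge0}(K_\sigma/2)^\ell\mathbf 1$ is positive and satisfies $K_\sigma w=2w-2\cdot\mathbf 1<2w$. This means that
\begin{equation}\label{eq:dominant}
w_i\sqrt{A(i,\sigma(i))}>\sum_{k\ne i}w_k\sqrt{A(k,\sigma(i))}\qquad\text{for all }i.
\end{equation}
Take any PSD factorization of $A$, say of size $r$. Rescale its row factors so that $\Tr(E_kF_j)=w_k^2A(k,j)$. By~\eqref{eq:dominant} we can apply Lemma~\ref{lem:pure} to each $F_{\sigma(i)}$. We obtain $u_1,\ldots,u_m\in\Cx^r$ with
\[
\sqrt{u_i^*E_iu_i}>\sum_{k\ne i}\sqrt{u_i^*E_ku_i}\qquad\text{for all }i.
\]
Define an $m$-by-$m$ matrix by
\[
G(k,i)=\frac{u_k^*E_k}{\sqrt{u_k^*E_ku_k}}\cdot u_i.
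\]
This is a row vector depending on $k$ times a column vector depending on $i$, so $\rank(G)\le r$. The Cauchy--Schwarz inequality for the PSD form $E_k$ gives $|G(k,i)|\le\sqrt{u_i^*E_ku_i}$, with equality when $k=i$. Therefore $|G(i,i)|>\sum_{k\ne i}|G(k,i)|$ for all $i$. A strictly diagonally dominant matrix is nonsingular, so $r\ge m$.
\end{proof}

The equivalence of statements 3 and 4 is a reformulation of~\cite{CH66,GG21}. By Lemma~\ref{lem:minimax}, we have $\prank(A)<m$ if and only if the linear system~\eqref{eq:weights} with $t=2$ is solved by a probability vector. In particular, given a rational matrix $B$ with $m$ rows, one can decide in polynomial time whether $\prank(B\circ B)=m$.

\begin{example}\label{ex:identity}
Let $A$ be $m$-by-$m$, with ones on the diagonal and $a\in[0,1]$ elsewhere. The identity selector and the weights $w=\mathbf 1$ show that $\mu(A)=1+(m-1)\sqrt a$. This recovers the threshold $a<1/(m-1)^2$ for full PSD-rank found in~\cite{LWW17}. For $m=2$ we get $\mu(N_a)=1+\sqrt a$.
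\end{example}

\subsection{Maximal PSD-rank under tensoring}

Theorem~\ref{thm:max} and Lemma~\ref{lem:mult} together give the following.

\begin{corollary}\label{cor:tensor}
Let $A_1,\ldots,A_k$ be nonnegative matrices with no zero row. The PSD-rank of $A_1\otimes\cdots\otimes A_k$ equals its number of rows if and only if $\mu(A_1)\cdots\mu(A_k)<2$.
\end{corollary}

The tensor powers of the 2-by-2 disjointness matrix all have full PSD-rank~\cite{LWW17}. That matrix is triangular, and we can now show that there is no other way for this to happen.

\begin{corollary}\label{cor:triangular}
$\aprank(A)=m$ if and only if $A$ has an $m$-by-$m$ submatrix that, after permuting rows and columns, is triangular with a positive diagonal.
\end{corollary}

\begin{proof}
Each $K_\sigma$ has the form $I+L$ with $L\ge0$, so $\rho(K_\sigma)=1+\rho(L)$. We have $\rho(L)=0$ if and only if the directed graph of $L$ has no cycle. This holds if and only if, for some ordering of $[m]$, the matrix $[A(k,\sigma(i))]_{k,i}$ is triangular. So the required submatrix exists if and only if $\mu(A)=1$.

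If $\mu(A)=1$, then $\prank(A^{\otimes k})=m^k$ for all $k$ by Corollary~\ref{cor:tensor}. Otherwise $\mu(A)^k\ge2$ for some $k$, and then $\aprank(A)\le(m^k-1)^{1/k}<m$.
\end{proof}

An invertible $m$-by-$m$ channel costs $\log m$ bits per use to simulate classically. By Corollary~\ref{cor:triangular}, qubits achieve a strictly smaller rate for every such channel except the triangular ones.

\section{Tensor products of matrices of rank two}

The factorization in Theorem~\ref{thm:max} removes only one dimension. In this section we give a factorization that removes half of all the dimensions, and does so as soon as Fact~\ref{ft:B4} permits.

\subsection{A normal form}

We first check that among matrices of rank two it is enough to study $N_a$.

\begin{lemma}\label{lem:normal}
For every nonnegative matrix $A$ of rank two there is an $a\in[0,1)$ such that $\prank(A\otimes C)=\prank(N_a\otimes C)$ for all nonnegative matrices $C$.
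\end{lemma}

\begin{proof}
The columns of $A$ generate a pointed two-dimensional cone, so they are all nonnegative combinations of two of them. The same is true of the rows of the matrix formed by those two columns. Hence $A=XBY$, where $X$ and $Y$ are nonnegative and $B$ is an invertible 2-by-2 submatrix of $A$. It follows that $\prank(A\otimes C)=\prank(B\otimes C)$.

If $B$ has a zero entry, then Fact~\ref{ft:block} and submultiplicativity give $\prank(B\otimes C)=2\,\prank(C)$. The same holds for $N_0$, so we take $a=0$. Otherwise order the columns so that $\det B>0$. Rescaling rows and columns by positive numbers then turns $B$ into $N_a$, where
\[
a=\sqrt{\frac{B(1,2)B(2,1)}{B(1,1)B(2,2)}}<1.\qedhere
\]
\end{proof}

\subsection{Phases for the noise operator}

We index $N_{a_1}\otimes\cdots\otimes N_{a_n}$ by strings $x,y\in\{0,1\}^n$. Its $(x,y)$ entry is $\prod_{i:x_i\ne y_i}a_i$.

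\begin{lemma}\label{lem:phases}
For all $a_1,\ldots,a_n\ge0$ there is a Hermitian $2^n$-by-$2^n$ matrix $U$ such that
\begin{itemize}
\item $U(x,x)=0$ for all $x$;
\item $|U(x,y)|^2=\prod_{i:x_i\ne y_i}a_i$ for all $x\ne y$;
\item $I+U^2=\prod_{i=1}^n(1+a_i)\cdot I$.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on $n$, starting from the 1-by-1 zero matrix for $n=0$. Suppose $U$ has been constructed for some coordinates, and we add a coordinate with parameter $a$. Let this coordinate index the blocks of
\[
U'=\begin{bmatrix}U&\sqrt a\,(I+\ii U)\\[2pt]\sqrt a\,(I-\ii U)&-U\end{bmatrix}.
\]
Then $U'$ is Hermitian and has zero diagonal. Because $U$ has zero diagonal, the $(x,y)$ entry of $\sqrt a\,(I\pm\ii U)$ has squared modulus $a$ if $x=y$, and $a|U(x,y)|^2$ otherwise. This gives the second property.

Since $U$ commutes with $I\pm\ii U$, the off-diagonal blocks of $(U')^2$ vanish. Both diagonal blocks equal $U^2+a(I+U^2)$. So both diagonal blocks of $I+(U')^2$ equal $(1+a)(I+U^2)$, which gives the third property.
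\end{proof}

If all $a_i$ equal $a$ and we let $a\to0$, then $U/\sqrt a$ tends to Huang's signed adjacency matrix of the hypercube~\cite{Hua19}. The terms $\pm\ii U$ supply the entries at distance two and more, without destroying the cancellation.

\begin{lemma}\label{lem:half}
If $a_1,\ldots,a_n\in[0,1)$ and $\prod_i(1+a_i)\ge2$, then $\prank(N_{a_1}\otimes\cdots\otimes N_{a_n})\le2^{n-1}$.
\end{lemma}

\begin{proof}
First suppose that the product equals 2. The matrix $U$ of Lemma~\ref{lem:phases} then satisfies $U^2=I$ and $\Tr(U)=0$, so exactly half of its eigenvalues are $-1$. Thus $M=I+U$ has rank $2^{n-1}$. We also have $M\circ\overline M=N_{a_1}\otimes\cdots\otimes N_{a_n}$, so Fact~\ref{ft:root} applies.

In general, choose $b_i\in[0,a_i]$ with $\prod_i(1+b_i)=2$. For $0\le b\le a<1$ we have
\[
N_a=\frac1{1-b^2}\begin{bmatrix}1-ab&a-b\\a-b&1-ab\end{bmatrix}N_b,
\]
and the first factor is nonnegative. (In a protocol, Bob adds the missing noise himself.) Hence $\prank(\bigotimes_iN_{a_i})\le\prank(\bigotimes_iN_{b_i})\le2^{n-1}$.
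\end{proof}

\begin{example}
For $a=\sqrt2-1$ and $n=2$, the matrix in this proof is
\[
M=\begin{bmatrix}
1&\sqrt a&\sqrt a&\ii a\\
\sqrt a&1&\ii a&\sqrt a\\
\sqrt a&-\ii a&1&-\sqrt a\\
-\ii a&\sqrt a&-\sqrt a&1
\end{bmatrix},
\]
which has rank 2. So in the example of~\cite{LWW17}, two copies of $N_a$ have the same PSD-rank as one copy.
\end{example}

\subsection{Upper and lower bounds}

Given $a_1,\ldots,a_n$, call a set $S\subseteq[n]$ \emph{heavy} if $\prod_{i\in S}(1+a_i)\ge2$. In terms of the channel, this says that some bit in $S$ is flipped with probability at least $1/2$.

\begin{theorem}\label{thm:product}
Let $a_1,\ldots,a_n\in[0,1)$, and suppose that $[n]$ contains $k$ disjoint heavy sets. Then
\[
\max\Big\{\frac n2,\ n-\sum_{i=1}^n\log(1+a_i)\Big\}\ \le\ \log\prank(N_{a_1}\otimes\cdots\otimes N_{a_n})\ \le\ n-k.
\]
In particular, the PSD-rank is at most $2^{n-1}$ if and only if $\prod_i(1+a_i)\ge2$.
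\end{theorem}

\begin{proof}
The matrix has rank $2^n$, so Fact~\ref{ft:rank} gives the first lower bound. Every column sums to $\prod_i(1+a_i)$ and every row has maximum~1, so Fact~\ref{ft:B4} gives the second. For the upper bound, apply Lemma~\ref{lem:half} to each heavy set, use a factorization of size 2 for each remaining coordinate, and take the tensor product.
\end{proof}

Together with Corollary~\ref{cor:tensor}, Example~\ref{ex:identity} and Lemma~\ref{lem:normal}, this gives the PSD-rank of the tensor product of any two matrices of rank two.

\begin{corollary}\label{cor:two}
For $a,b\in[0,1)$,
\[
\prank(N_a\otimes N_b)=\begin{cases}
2&\text{if }(1+a)(1+b)\ge2,\\
4&\text{if }(1+\sqrt a)(1+\sqrt b)<2,\\
3&\text{otherwise.}
\end{cases}
\]
\end{corollary}

One might hope that multiplicativity is restored by passing to the asymptotic PSD-rank. The next example shows that it is not.

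\begin{example}
Let $0<a<\sqrt2-1$ and $b=(1-a)/(1+a)$, so that $(1+a)(1+b)=2$. By Theorem~\ref{thm:product},
\[
\aprank(N_a\otimes N_b)=2,\qquad\text{while}\qquad\aprank(N_a)\,\aprank(N_b)\ge\frac{2\sqrt2}{1+a}>2.
\]
As $a\to0$, the two channels cost $3/2$ qubits per use when simulated separately, and one qubit when simulated together.
\end{example}

\section{The cost of the binary symmetric channel}

The bounds of Theorem~\ref{thm:product} meet when the coordinates can be divided into heavy sets with nothing to spare, or into heavy pairs. We now work out two settings in which this happens.

\subsection{Equal noise on all bits}

\begin{theorem}\label{thm:bsc}
Let $0<\delta<1/2$, let $a=\delta/(1-\delta)$, and let $m\geq2$ be the least integer with $(1-\delta)^m\le1/2$.
\begin{enumerate}
\item If $\delta\ge1-1/\sqrt2$, then $Q(P_\delta^{\otimes n})=\lceil n/2\rceil$ for all $n$. For even $n$ we have $\prank(N_a^{\otimes n})=2^{n/2}$.
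\item If $(1-\delta)^m=1/2$, then $Q(P_\delta^{\otimes n})=n-\lfloor n/m\rfloor$ for all $n$. For $n$ divisible by $m$ we have $\prank(N_a^{\otimes n})=2^{n-n/m}=(2/(1+a))^n$.
\item For every $\delta<1-1/\sqrt2$ we have $m\ge3$ and
\[
\sqrt2\ <\ \frac2{1+a}\ \le\ \aprank(N_a)\ \le\ 2^{1-1/m}\ <\ 2^{\frac1{m(m-1)}}\cdot\frac2{1+a}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By the choice of $m$ we have $1/m\le\log(1+a)<1/(m-1)$. Any $m$ coordinates form a heavy set, so Theorem~\ref{thm:product} gives
\[
\max\{n/2,\ n-n\log(1+a)\}\le\log\prank(N_a^{\otimes n})\le n-\lfloor n/m\rfloor.
\]
In case 1 we have $m=2$, and in case 2 we have $\log(1+a)=1/m$. In both cases the left-hand side is $n-n/m$, and its ceiling is the right-hand side. For case 3, divide by $n$, let $n\to\infty$, and use $\log(1+a)<1/(m-1)\leq1/2$.
\end{proof}

Thus $\aprank(N_a)=\sqrt2$ if and only if $a\ge\sqrt2-1$. At the other end, $m=\Theta(1/a)$ as $a\to0$, so $\aprank(N_a)=2-2a+O(a^2)$. These statements about the limit also hold for real factorizations, because $\rprank(A)\le2\,\prank(A)$ for every $A$~\cite{LWW17}.

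\subsection{Varying noise}

The gap in the third part of Theorem~\ref{thm:bsc} comes from rounding: a heavy set must contain a whole number of bits. It disappears if the noise levels are suitably spread out. The grouping in the next proof is the familiar perfect packing of nonincreasing densities from the theory of bin packing (see~\cite{CL91}).

\begin{theorem}\label{thm:varying}
Let $\delta_1,\delta_2,\ldots$ be independent samples from a nonincreasing probability density on $[0,1/2]$, known to both players. With probability one,
\[
\lim_{n\to\infty}\frac1n\,Q(P_{\delta_1}\otimes\cdots\otimes P_{\delta_n})=\E\log(2-2\delta_1).
\]
\end{theorem}

\begin{proof}
Put $s_i=-\log(1-\delta_i)=\log(1+a_i)$, which lies in $[0,1)$ with probability one. The claimed limit is $1-\E s_1$. The lower bound follows from Theorem~\ref{thm:product} and the law of large numbers. For the upper bound we must find $(\E s_1-o(1))n$ disjoint sets $S\subseteq[n]$ with $\sum_{i\in S}s_i\ge1$.

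If $f$ is the density of $\delta_1$, then $s_1$ has density $f(1-2^{-s})\,2^{-s}\ln2$, which is again nonincreasing. Fix $\eps\in(0,1)$ and a power of two $L$. Give index $i$ the \emph{weight} $\lfloor Ls_i\rfloor$, so that any set of total weight $L$ is heavy. The probability $p_j$ of weight $j$ is nonincreasing in $j$. With probability one, for all large $n$ and each $1\le j<L$, we can pick $n_j=\lfloor(1-\eps)p_jn\rfloor$ indices of weight $j$ from $[n]$. Since $n_1\ge n_2\ge\cdots$, the picked indices can be divided into \emph{layers}, each of which contains the weights $1,2,\ldots,u$ once, for some $u<L$.

We claim that every layer can be split into groups whose total weights are powers of two, none larger than~$L$. Let $q\le L$ be the power of two with $q/2\le u<q$. Pair weight $j$ with weight $q-j$ for $q/2<j\le u$, and leave weight $q/2$ by itself. What remains is the shorter, possibly empty, layer $1,\ldots,q-u-1$. The claim follows by induction.

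Now, as long as two groups have the same total weight and this weight is below $L$, merge them. At the end the groups of weight below $L$ have distinct powers of two as weights, so together they weigh less than $L$. All other groups have weight $L$ and are heavy. Their number $k$ is at least $\frac1L\sum_jjn_j-1$, and hence
\[
\liminf_{n\to\infty}\frac kn\ \ge\ (1-\eps)\sum_j\frac{jp_j}{L}\ \ge\ (1-\eps)\Big(\E s_1-\frac1L\Big).
\]
Letting $\eps\to0$ and $L\to\infty$ along a sequence completes the proof.
\end{proof}

\begin{example}
If the noise levels are uniform on $[0,1/2]$, then exact simulation costs $2-\log e\approx0.557$ qubits per bit. A classical protocol without shared randomness must send every bit.
\end{example}

\end{document}
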